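# Sampled Newton Greedy Pursuit: the Optimal Radius of Convergence in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton Greedy Pursuit (NTGP) converges quadratically to a sparse target, up to an estimation error. Its guarantee assumes a solver for an NP-hard subproblem, a bounded restricted condition number at every sparse point, and a starting point within distance $O(m/\gamma)$ of the target. Here $m$ and $\gamma$ are the strong convexity and Hessian Lipschitz constants on $s$-sparse subspaces. We give a randomized polynomial-time method that converges quadratically to a $k$-sparse target from distance $\Omega((s/k)^{3/2}m/\gamma)$. The only upper curvature bound it needs is that the diagonal of the Hessian, at the target alone, is at most a small multiple of $ms/k$. Its quadratic rate and its estimation error contain no condition number. We also show that this radius is optimal up to a constant factor. The lower bound is unconditional for methods that use few sparse Hessian-vector products. Under the Small-Set Expansion Hypothesis and $\mathrm{NP}\ne\mathrm{RP}$, it holds for all polynomial-time black-box second-order methods.

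## 1. Introduction

Many estimation tasks in high dimension ask for a parameter vector that fits the data and has few nonzero entries. They lead to the problem

$$\min_{x\in\mathbb R^p} f(x),\qquad \text{s.t. } \|x\|_0\le k, \tag{1}$$

which is NP-hard already for least squares [12]. A common goal is therefore to approach a $k$-sparse target $\bar x$ at which the gradient is small. One assumes that $f$ is well behaved on coordinate subspaces of some dimension $s>k$, and the ratio $L=s/k$ measures how much is assumed.

For first-order methods, the ratio needed is governed by a condition number. If the restricted condition number is $\kappa$, hard thresholding works with $L=O(\kappa^2)$ [7], and modified thresholding schemes work with $L=O(\kappa)$ [2, 11]. Greedy selection and multistage mirror descent can use coordinatewise smoothness in place of the largest restricted eigenvalue [8, 15]. Lin, Mirrokni and Woodruff [10] showed, under a form of the Small-Set Expansion Hypothesis, that the best $k$-sparse least-squares value cannot be matched efficiently with a sublinear power of $\kappa$ as the sparsity overhead. These upper bounds control the curvature throughout the region that the iterates visit, and their rates are at best linear.

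Yuan and Liu [16] introduced NTGP, which minimizes a quadratic model under a sparsity constraint at each step, and proved its local quadratic convergence up to an estimation error. Related Newton-type methods appear in [5, 17], and a proximal Newton method for penalized problems appears in [9]. Newton Hard-Thresholding Pursuit [19] and Gradient Projection Newton Pursuit [18] converge globally and, eventually, quadratically. Their limit is a stationary point, which need not be close to a prescribed target.

We ask from how far away an efficient method can be guaranteed to reach the target. Suppose that $f$ is $m$-strongly convex with a $\gamma$-Lipschitz Hessian on $s$-sparse subspaces, and is well conditioned at $\bar x$. The radius in [16] is $O(m/\gamma)$. The curvature can grow by $\gamma R$ over a distance $R$, so the hypotheses of the first-order results can fail beyond the radius $O(Lm/\gamma)$.

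**Our contribution.** We show that the answer has order $L^{3/2}m/\gamma$. Our method, Sampled NTGP (S-NTGP), improves the main theorem of [16] in four respects.

- It runs in polynomial time.
- It replaces the bound on the restricted condition number at all sparse points by a bound on the Hessian diagonal near $\bar x$. For a Lipschitz Hessian, a bound at $\bar x$ suffices.
- It converges from distance $\Omega(L^{3/2}m/\gamma)$.
- Its quadratic coefficient is $O(\gamma/m)$. Its estimation error is $O(\|\nabla_{2k}f(\bar x)\|/m)$, which is the optimal order.

The main idea is that a curvature bound on a ball around the target guarantees convergence from a ball about $\sqrt L$ times larger. Two lower bounds show that the resulting radius cannot be improved in order. To our knowledge, both the radius and its optimality are new.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb R^F$ for the vectors supported in $F$. The vector $x_F$ is the restriction of $x$ to $F$, and $x_k$ keeps the $k$ entries of largest magnitude. Likewise $\nabla_Ff=(\nabla f)_F$ and $\nabla_kf=(\nabla f)_k$, while $\nabla_F^2f$ is a principal submatrix of the Hessian. The $e_i$ are the coordinate vectors and $\mathbf 1_F$ is the indicator of $F$. Throughout, $f$ is twice continuously differentiable, $1\le k\le s\le p$, and

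$$L=s/k,\qquad n=\lceil s/4\rceil .$$

## 2. Sampled Newton Greedy Pursuit

This section recalls the guarantee for NTGP, describes S-NTGP, and states its recovery and running-time bounds.

### 2.1. Newton Greedy Pursuit

The quadratic model of $f$ at $x$ is

$$Q_f(y;x)=f(x)+\nabla f(x)^\top(y-x)+\tfrac12(y-x)^\top\nabla^2f(x)(y-x).$$

NTGP takes $x^{(t)}$ to minimize $Q_f(\cdot\,;x^{(t-1)})$ over $k'$-sparse vectors, where $k'\ge k$ and $s=2k'+k$. Its analysis assumes a Stable Restricted Hessian (SRH) [3]: at each $s$-sparse point, the ratio of the extreme $s$-sparse eigenvalues of the Hessian is at most $\rho_s$. With exact subproblem solutions, [16, Theorem 1(b)] gives

$$\|x^{(t)}-\bar x\|\le(1+\sqrt{\rho_s})\left(\frac{\gamma}{2m}\|x^{(t-1)}-\bar x\|^2+\frac{\|\nabla_sf(\bar x)\|}{m}\right). \tag{2}$$

The efficient inner solver of [16, Theorem 2] needs $k'$ of order $\rho_s^2k$.

The radius $O(m/\gamma)$ is intrinsic to this iteration. Take $f(x)=\phi([x]_1)+\frac m2\sum_{i>1}[x]_i^2$, where $\phi$ is even and $\phi''(u)=m+(2m-\gamma|u|)_+$. For every $k'$, NTGP cycles between $\pm(2m/\gamma)e_1$.

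### 2.2. The S-NTGP algorithm

For a $k$-sparse center $c$ and a radius $R$, define

$$K(c,R)=\{y:\|y-c\|_1\le\sqrt{2k}\,R\}.$$

This polytope has $2p$ vertices and contains every $k$-sparse vector within distance $R$ of $c$. The *pruning* $P(y;c,R)$ projects $y$ onto the Euclidean ball of radius $R$ about $c$ and then keeps the $k$ largest entries.

Algorithm 1 has two phases. The first halves the radius repeatedly by sampling, and the second takes Newton steps. Stages on shrinking $\ell_1$ balls, with or without pruning, are a known device [1, 8].

**Algorithm 1: Sampled Newton Greedy Pursuit (S-NTGP).**

> **Input:** a $k$-sparse $c^{(0)}$, numbers $m,R,\epsilon>0$, and integers $J\ge0$, $q\ge1$. Put $R_j=2^{-j}R$.
>
> **for** $j=0,\dots,J-1$: obtain $y$ from Algorithm 2 with $(c^{(j)},R_j)$, and set $c^{(j+1)}=P(y;c^{(j)},R_j)$.
>
> Set $x^{(0)}=c^{(J)}$.
>
> **for** $t=1,2,\dots$: obtain $x^{(t)}$ from Algorithm 3 (§2.4), applied to $Q_f(\cdot\,;x^{(t-1)})$ with $(c^{(J)},R_J)$.
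>
> **Output:** the $k$-sparse vector $x^{(t)}$.

The first phase maintains a distribution $\pi$ on the vertices of $K(c,R)$. The mean of $\pi$ is dense, and nothing is assumed about $f$ at dense points. We therefore evaluate $f$ at a *stratified sample* of $\pi$, a version of Maurey's sparsification [13, 15].

To draw it, partition $[0,1)$ into intervals, one of length $\pi(v)$ for each vertex $v$. For $i=1,\dots,n$, draw a point independently and uniformly from the stratum $[(i-1)/n,i/n)$, and let $V_i$ be the vertex whose interval contains it. The sample is $y=\frac1n\sum_iV_i$. It lies in $K(c,R)$, has at most $k+n$ nonzero entries, and has the same mean as $\pi$.

**Algorithm 2: One sampling stage with center $c$ and radius $R$.**

> Set $a=\sqrt{2k}R$, $\ b=a/\sqrt n$, $\ \Delta=mR^2/64$, $\ T=\lceil32n\ln(2p)\rceil$, $\ \eta=\sqrt{2\ln(2p)/T}$.
>
> Make $q$ independent runs. Each starts from the uniform $\pi$ and repeats the following $T$ times.
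>
> (S1) Draw a stratified sample $y$ of $\pi$.
>
> (S2) Give each vertex $v$ the loss $\displaystyle \ell(v)=\frac{b\,\nabla f(y)^\top(v-c)}{a\,(\Delta+b\|\nabla f(y)\|_\infty)}$.
>
> (S3) Multiply $\pi(v)$ by $\exp(-\eta\ell(v))$ and normalize.
>
> **Output:** the sample with the smallest value of $f$ over all runs.

### 2.3. Sparse recovery analysis

The first two conditions below are implied by the assumptions of [16, Theorem 1(b)].

**Definition 1** (Restricted Strong Convexity). *The function $f$ has $m$-RSC if $\nabla_F^2f(x)\succeq mI$ for all $|F|\le s$ and $x\in\mathbb R^F$.*

**Definition 2** (Restricted Lipschitz Hessian). *The function $f$ has $\gamma$-RLH if $\|\nabla_F^2f(x)-\nabla_F^2f(y)\|\le\gamma\|x-y\|$ for all $|F|\le s$ and $x,y\in\mathbb R^F$.*

The third condition takes the place of SRH.

**Definition 3** (Locally Bounded Diagonal). *The function $f$ has $r$-LBD at $\bar x$ if*

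$$[\nabla^2f(x)]_{ii}\le2^{-14}Lm$$

*whenever $\operatorname{supp}(\bar x)\subseteq F$, $|F|\le s$, $i\in F$, $x\in\mathbb R^F$ and $\|x-\bar x\|\le r$.*

We can now state the main result.

**Theorem 1.** *Let $\bar x$ be $k$-sparse. Suppose that $f$ has $m$-RSC, and has $r$-LBD at $\bar x$. Run Algorithm 1 with*

$$\|c^{(0)}-\bar x\|\le R\le\frac{\sqrt L}{16}\,r,\qquad R_J\le\frac r5,$$

*and put $\delta=720\,m^{-1}\|\nabla_{2k}f(\bar x)\|+\epsilon$. With probability at least $1-J3^{-q}$, the following hold for all $t\ge1$.*

*(a) We have $\|x^{(0)}-\bar x\|\le\max\{R_J,\delta\}$, $\ \|x^{(t)}-\bar x\|\le\max\{5R_J,\delta\}$, and*

$$\|x^{(t)}-\bar x\|\le o(\|x^{(t-1)}-\bar x\|)+\delta, \tag{3}$$

*where the function $o(\cdot)$ depends only on $f$, $\bar x$ and $m$.*

*(b) If $f$ also has $\gamma$-RLH, then with $\theta=360\gamma/m$,*

$$\|x^{(t)}-\bar x\|\le\theta\|x^{(t-1)}-\bar x\|^2+\delta. \tag{4}$$

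The proof is in Appendix A.1.

**Remark 1.** Part (a) assumes no upper curvature bound outside the ball of radius $r$, although the method may start $\sqrt L/16$ times farther away. Neither part requires $f$ to be convex off the sparse subspaces, or $\delta$ to be small.

**Remark 2.** Compared with (2), the bound (4) has no factor $\sqrt{\rho_s}$. It also uses $2k$ gradient entries in place of $s$, which can save a further factor $\sqrt{L/2}$. The order of the error is optimal. For $f=\frac m2\|x\|^2$, the two targets $\pm(g/m)e_1$ both have gradient norm $g$, and every output is at distance at least $g/m$ from one of them.

Under RLH, it is enough to bound the diagonal at one point. Appendix A.2 derives the following consequence.

**Corollary 1.** *Suppose that $f$ has $m$-RSC and $\gamma$-RLH with $\gamma>0$, that $\bar x$ is $k$-sparse, and that*

$$\max_i[\nabla^2f(\bar x)]_{ii}\le2^{-15}Lm,\qquad \|c^{(0)}-\bar x\|\le R\le2^{-19}L^{3/2}\,\frac m\gamma .$$

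*Let $J\ge0$ be the least integer with $R_J\le1/(4\theta)$, so that $J=O(\log L)$. With probability at least $1-J3^{-q}$, for all $t\ge0$,*

$$\|x^{(t)}-\bar x\|\le\theta^{-1}4^{-2^t}+10\,\delta. \tag{5}$$

### 2.4. Constrained quadratic model

The Newton phase does not need to minimize the model over sparse vectors. It only needs a point close to every sparse vector at which the model has a small gradient. Algorithm 3 finds one by restarting forward greedy selection, that is, the Frank–Wolfe method on an $\ell_1$ ball [15].

**Algorithm 3: Restarted greedy selection for a quadratic $Q$, from $(c,R)$.**

> **while** $R>\epsilon$:
>
> (S1) Set $y^{(0)}=c$.
>
> (S2) For $j=0,\dots,n-1$, choose a vertex $v$ of $K(c,R)$ minimizing $\nabla Q(y^{(j)})^\top v$, and set $y^{(j+1)}=y^{(j)}+\frac2{j+2}(v-y^{(j)})$.
>
> (S3) Replace $c$ by $P(y^{(n)};c,R)$, and then $R$ by $R/2$.
>
> **Output:** $c$.

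**Theorem 2.** *Let $x,c,\bar x$ be $k$-sparse with $\|c-\bar x\|\le R$, and let $Q=Q_f(\cdot\,;x)$. Suppose that, for each $F\supseteq\operatorname{supp}(x)\cup\operatorname{supp}(\bar x)$ with $|F|\le s$, the matrix $\nabla_F^2f(x)$ has eigenvalues at least $m$ and diagonal entries at most $2^{-12}Lm$, where $L\ge2^{12}$. Then the output $x^+$ of Algorithm 3 satisfies*

$$\|x^+-\bar x\|\le\max\{\epsilon,\ 720\,m^{-1}\|\nabla_{2k}Q(\bar x)\|\}.$$

The proof is in Appendix A.3.

**Computational cost.** We count operations in real arithmetic.

The first phase makes $O(Jqs\log(2p))$ evaluations of $f$ and $\nabla f$, all at $s$-sparse points, with $O(p)$ further operations for each. The choice $q=\lceil\log_3((J+1)/\beta)\rceil$ makes the failure probability at most $\beta$.

Each Newton step uses derivatives at a single $k$-sparse point. One pass of Algorithm 3 reads at most $2k$ Hessian columns to form $\nabla Q(c)$, and one more for each greedy step. A Newton step thus reads $O(s\log(2+R/\epsilon))$ columns and takes $O(sp\log(2+R/\epsilon))$ operations. By (5), $O(\log\log(4+m/(\gamma\epsilon)))$ Newton steps give error $O(\delta)$.

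### 2.5. Example: sparse logistic regression

Let $f(w)=l(w)+\frac\lambda2\|w\|^2$, where

$$l(w)=\frac1N\sum_{i=1}^N\phi(v_iu_i^\top w),\qquad\phi(z)=\ln(1+e^{-2z}),$$

with labels $v_i=\pm1$ and features $\|u_i\|\le1$.

**Verifying the conditions.** We may take $m=\lambda$. Since $|\phi'''|\le4/(3\sqrt3)<1$, we may take $\gamma=1$. The inequality $\phi''(z)\le4e^{-2z}/(1+e^{-2z})\le4\phi(z)$ bounds the Hessian diagonal at a target $\bar w$ by $4l(\bar w)+\lambda$. Corollary 1 therefore applies from the origin whenever $\|\bar w\|\le R$ and

$$\frac sk\ge2^{15}\max\left\{1+\frac{4l(\bar w)}\lambda,\ \Big(\frac R\lambda\Big)^{2/3}\right\}.$$

For bounded $R$ and a target with loss $O(\lambda^{1/3})$, this ratio is $O(\lambda^{-2/3})$. The uniform curvature bound $1+\lambda$ leads to a ratio of order $\lambda^{-1}$.

## 3. Lower Bounds

We now show that the radius in Corollary 1 is optimal, even for noiseless problems that are perfectly conditioned at the target.

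Call an instance *$C$-admissible* if it satisfies the following conditions.

- The function $f$ is convex on $\mathbb R^p$ and has $m$-RSC, $\gamma$-RLH, and SRH with $\rho_s\le CL$.
- Some $k$-sparse $\bar x$ has $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)=mI$.
- We have $\|\bar x\|\le R\le CL^{3/2}m/\gamma$.

A method receives $p,k,s,m,\gamma,R$, accesses $f$ only through queries, and may be randomized. It *succeeds* if, on every such instance, its output is within $R/8$ of $\bar x$ with probability at least $1/2$.

For a regular graph on $p$ vertices with normalized adjacency matrix $W$, put $E(F)=\mathbf 1_F^\top W\mathbf 1_F$. The *Small-Set Expansion Hypothesis* (SSEH) [14] states that for every $\xi>0$ there is $\alpha>0$ such that, with $k=\alpha p$, it is NP-hard to distinguish the following cases:

- (Yes) some $S$ with $|S|=k$ has $E(S)\ge(1-\xi)k$;
- (No) every $S$ with $|S|=k$ has $E(S)\le\xi k$.

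**Theorem 3.** *There is an absolute constant $C$ such that the following hold for $C$-admissible instances and every integer $L\ge1$.*

*(a) Suppose a query consists of $s$-sparse vectors $x,v$ and returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$. Every successful method makes at least $p/(4ks)-1$ queries in the worst case.*

*(b) Suppose a query at an $s$-sparse $x$ returns $f(x)$, $\nabla f(x)$ and the whole of $\nabla^2f(x)$. If SSEH holds and $\mathrm{NP}\ne\mathrm{RP}$, no successful method runs in time polynomial in $p$ in the bit model. The same is true with arbitrary query points if convexity of $f$ off the $s$-sparse subspaces is not promised.*

The proof is in Appendix A.4.

**Remark 3.** S-NTGP uses queries of the kind in part (a), and their number is logarithmic in $p$. Enlarging the radius of Corollary 1 by a sufficiently large constant factor therefore changes the dependence on $p$ from logarithmic to linear.

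**Remark 4.** The use of SSEH for sparse optimization follows [10], which concerns objective values of least-squares problems as their condition number grows. Part (b) concerns parameter recovery with condition number one at the target. The theorem does not cover methods that use both global convexity and dense queries, such as $\ell_1$ relaxations.

## 4. Conclusions

For losses whose Hessian diagonal at the target is a small multiple of $ms/k$, the radius from which a polynomial-time black-box method can reach a sparse target has order $(s/k)^{3/2}m/\gamma$. S-NTGP attains this radius, with a quadratic rate and an estimation error that are free of condition numbers.

The results have three limitations. The lower bound for full Hessian access is conditional. Our constants are large, and we make no claim about practical performance. Finally, small ratios $s/k$ are not covered; there the theorem of [16] still applies if its NP-hard subproblem can be solved.

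## A. Technical Proofs

We use one elementary fact repeatedly. If $H\succeq0$ has diagonal entries at most $D$, then all its entries have magnitude at most $D$, and so

$$u^\top Hu\le D\|u\|_1^2. \tag{6}$$

### A.1. Proof of Theorem 1

The first lemma shows that pruning a point of low objective value halves the radius.

**Lemma 1.** *Let $c,\bar x$ be $k$-sparse and let $c^+=P(y;c,R)$.*

*(a) We always have $\|c^+-c\|\le2R$. Hence successive prunings with radii $R,R/2,\dots$ move the center by at most $4R$ in total.*

*(b) Suppose that $\|c-\bar x\|\le R$ and $y\in K(c,R)$. Let $\varphi$ be differentiable and $m$-strongly convex on the segment $[\bar x,y]$, with*

$$\|\nabla_{2k}\varphi(\bar x)\|\le mR/144,\qquad\varphi(y)\le\varphi(\bar x)+mR^2/64 .$$

*Then $\|c^+-\bar x\|\le R/2$.*

*Proof.* Let $\tilde y$ be the projection of $y$ onto the ball. Since $c^+$ is a nearest $k$-sparse vector to $\tilde y$, every $k$-sparse $u$ satisfies $\|c^+-u\|\le2\|\tilde y-u\|$.

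**Part (a):** Take $u=c$.

**Part (b):** Put $g=\|\nabla_{2k}\varphi(\bar x)\|$ and $d=\|y-\bar x\|$. The entries of $\nabla\varphi(\bar x)$ outside the largest $2k$ have magnitude at most $g/\sqrt{2k}$. Also $\|y-\bar x\|_1\le2\sqrt{2k}R$. Therefore

$$\varphi(y)-\varphi(\bar x)\ge\tfrac m2d^2-g(d+2R).$$

If $d>R/4$, then $g(d+2R)\le9gd\le md^2/4$. The right side is then at least $md^2/4>mR^2/64$, a contradiction. Thus $d\le R/4$. The ball contains $\bar x$, so $\|\tilde y-\bar x\|\le d$. Now take $u=\bar x$. □

The second lemma is the central step. It applies convexity between a sample and a random perturbation of $\bar x$, chosen so that the sampling error cancels. The curvature of $f$ then matters only near $\bar x$. Comparing with a perturbed minimizer is also the basis of the analysis of convex functions with a quadratic upper bound [6].

**Lemma 2.** *Suppose that $f$ has $m$-RSC, and has $r$-LBD at the $k$-sparse vector $\bar x$. Let $c$ be $k$-sparse with $\|c-\bar x\|\le R\le\sqrt L\,r/16$, and suppose that $g:=\|\nabla_{2k}f(\bar x)\|\le mR/144$. Then, with probability at least $1-3^{-q}$, the output $y$ of Algorithm 2 satisfies $f(y)\le f(\bar x)+\Delta$.*

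*Proof.* Put $D=2^{-14}Lm$. RSC and LBD force $L\ge2^{14}$. Hence

$$2n+2k+1\le s,\qquad b^2\le8R^2/L,\qquad b\le R/45 .$$

Consider one iteration, conditionally on the past. Let $z$ be the mean of $\pi$, and let $y=\frac1n\sum_iV_i$ be the sample. Let $y'=\frac1n\sum_iV_i'$ be an independent copy, used only in the analysis. Put

$$\zeta_i=(V_i-V_i')/n,\qquad \zeta=\sum_i\zeta_i=y-y'.$$

Choose a signed coordinate vector $e$ with $\nabla f(y)^\top e=\|\nabla f(y)\|_\infty$. For each outcome, the vectors $c,\bar x,e$ and all $V_i,V_i'$ lie in one subspace $\mathbb R^F$ with $|F|\le2n+2k+1\le s$. The function $f$ is convex on this subspace.

*Step 1: the perturbation is short.* The $\zeta_i$ are independent and centered, with $\|\zeta_i\|_1\le2a/n$. If a stratum lies inside the interval of a vertex, its $\zeta_i$ is zero. Each interval meets at most two strata that it does not contain, so each vertex occurs in at most two nonzero $\zeta_i$.

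Each coordinate $j$ corresponds to the two vertices $c\pm ae_j$. Thus every sum $\sum_it_i\zeta_i$ with $t_i\in[0,1]$ has $\ell_\infty$ norm at most $4a/n$ and $\ell_1$ norm at most $2a$. Its squared Euclidean norm is at most $8b^2$, and therefore

$$\Big\|2\sum_it_i\zeta_i\Big\|\le2\sqrt8\,b\le16R/\sqrt L\le r. \tag{7}$$

*Step 2: the perturbation raises $f$ only slightly.* Define

$$B(u)=f(\bar x+u)-f(\bar x)-\nabla f(\bar x)^\top u,$$

which is nonnegative on $\mathbb R^F$. Add the increments $2\zeta_1,\dots,2\zeta_n$ to $\bar x$ one at a time, and expand $f$ to second order at each step. By independence, the linear terms have mean zero. By (7), LBD and (6), each remainder is at most $\frac D2(4a/n)^2$. Hence

$$\mathbb E\,B(2\zeta)\le8Db^2.$$

Since $2b\le r$, we also have $B(2be)\le2Db^2$.

*Step 3: the gradient at $y$ gives information about $z$.* Put $u=\bar x+\zeta+be$, so that $u-y=\bar x-y'+be$. Convexity gives the two bounds

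$$f(u)\ge f(y)+\nabla f(y)^\top(\bar x-y')+b\|\nabla f(y)\|_\infty,$$

$$f(u)\le f(\bar x)+\nabla f(\bar x)^\top(\zeta+be)+\tfrac12B(2\zeta)+\tfrac12B(2be).$$

Combine them and average over $y'$, whose mean is $z$. Using $\|\nabla f(\bar x)\|_\infty\le g$, we obtain

$$\nabla f(y)^\top(z-\bar x)\ge f(y)-f(\bar x)+b\|\nabla f(y)\|_\infty-Y, \tag{8}$$

where

$$Y=\tfrac12\mathbb E_{y'}B(2\zeta)+Db^2+|\nabla f(\bar x)^\top(y-z)|+gb\ \ge0 .$$

The quantity $\nabla f(\bar x)^\top(y-c)$ is a sum of $n$ independent terms of magnitude at most $ga/n$. Its variance is therefore at most $g^2b^2$. It follows that

$$\mathbb EY\le5Db^2+2gb\le\Big(\frac{40}{2^{14}}+\frac2{144\cdot45}\Big)mR^2\le\frac\Delta4 . \tag{9}$$

*Step 4: the regret bound.* Index the iterations of one run by $\tau$. For $2p$ experts and any sequence of losses in $[-1,1]$, exponential weights has regret at most $\ln(2p)/\eta+\eta T/2$ [4, Theorem 2.2, rescaled]. Our losses lie in $[-1,1]$ and are affine in $v$, and $\bar x$ is a convex combination of the vertices. So

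$$\sum_{\tau=1}^T\big(\ell_\tau(z_\tau)-\ell_\tau(\bar x)\big)\le\sqrt{2T\ln(2p)} .$$

Suppose that every sample of the run has $f(y)>f(\bar x)+\Delta$. By (8), the $\tau$th summand is then at least $n^{-1/2}(1-Y_\tau/\Delta)$. Consequently

$$\sum_{\tau=1}^T(1-Y_\tau/\Delta)\le\sqrt{2nT\ln(2p)}\le T/4,$$

that is, $\sum_\tau Y_\tau\ge3T\Delta/4$. By (9) and Markov's inequality, this has probability at most $1/3$. The $q$ runs are independent, so all of them fail with probability at most $3^{-q}$. □

These two lemmas, together with Theorem 2, yield the main theorem.

*Proof of Theorem 1.* Put $g=\|\nabla_{2k}f(\bar x)\|$. Suppose that stage $j$ starts with $\|c^{(j)}-\bar x\|\le R_j$ and $R_j\ge144g/m$. By Lemmas 2 and 1(b), it ends with $\|c^{(j+1)}-\bar x\|\le R_{j+1}$, except with conditional probability $3^{-q}$. We work on the event that no such stage fails, which has probability at least $1-J3^{-q}$.

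First suppose that $R_J<144g/m$, and let $j$ be the first index with $R_j<144g/m$. Then $\|c^{(j)}-\bar x\|\le R_j$. Each $x^{(t)}$ with $t\ge0$ arises from $c^{(j)}$ by successive prunings with radii $R_j,R_j/2,\dots$. Lemma 1(a) gives $\|x^{(t)}-\bar x\|\le5R_j\le\delta$, and all the claims follow.

From now on suppose that $R_J\ge144g/m$.

**Part (a):** We have $\|c^{(J)}-\bar x\|\le R_J$. By Lemma 1(a), every $x^{(t)}$ is within $5R_J\le r$ of $\bar x$. This proves the first two bounds. It also shows, by RSC and LBD, that Theorem 2 applies at $x=x^{(t-1)}$. For $Q=Q_f(\cdot\,;x)$, write

$$h:=\nabla Q(\bar x)-\nabla f(\bar x)=\int_0^1\big[\nabla^2f(x)-\nabla^2f(x+u(\bar x-x))\big](\bar x-x)\,du .$$

The map $v\mapsto\|v_{2k}\|$ is a norm, so Theorem 2 gives

$$\|x^{(t)}-\bar x\|\le720\,m^{-1}\|h_{2k}\|+\delta. \tag{10}$$

Continuity of the Hessian at $\bar x$ gives $\|h\|=o(\|x-\bar x\|)$, which proves (3).

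**Part (b):** Let $F$ be the union of the supports of $h_{2k}$, $x$ and $\bar x$, so that $|F|\le4k\le s$. Applying RLH inside the integral gives $\|h_{2k}\|\le\|h_F\|\le\frac\gamma2\|x-\bar x\|^2$. Substituting into (10) proves (4). □

### A.2. Proof of Corollary 1

*Proof.* The diagonal bound at $\bar x$ and RLH imply $r$-LBD with $r=2^{-15}Lm/\gamma$. The assumption on $R$ is then $R\le\sqrt L\,r/16$. RSC forces $L\ge2^{15}$, so $R_J\le m/(1440\gamma)\le r/5$. Hence Theorem 1 applies.

If $\theta\delta>1/8$, then $5R_J<10\delta$, and (5) follows from part (a).

Otherwise put $d=\theta\delta\le1/8$ and $u_t=\theta\|x^{(t)}-\bar x\|$. Then $u_0\le1/4$ and $u_t\le u_{t-1}^2+d$, so $u_t\le1/4$ for all $t$. Since $d\ge4du_{t-1}$,

$$(u_t-2d)_+\le(u_{t-1}^2-4du_{t-1})_+\le(u_{t-1}-2d)_+^2 .$$

Iterating gives $u_t\le4^{-2^t}+2d$, which implies (5). □

### A.3. Proof of Theorem 2

*Proof.* Consider a pass with center $c$ and radius $R$ such that $\|c-\bar x\|\le R$. Put $a=\sqrt{2k}R$ and $D=2^{-12}Lm$. The vectors $x,c,\bar x$ and the $n$ chosen vertices lie in one subspace $\mathbb R^F$ with $|F|\le3k+n\le s$. On this subspace $Q$ is $m$-strongly convex and (6) applies.

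Let $h_j=Q(y^{(j)})-Q(\bar x)$. Since $\bar x\in K(c,R)$, the chosen vertex $v$ satisfies

$$\nabla Q(y^{(j)})^\top(v-y^{(j)})\le\nabla Q(y^{(j)})^\top(\bar x-y^{(j)})\le-h_j .$$

Also $\|v-y^{(j)}\|_1\le2a$. Therefore

$$h_{j+1}\le\frac j{j+2}h_j+\frac{8Da^2}{(j+2)^2}.$$

By induction, $h_j\le8Da^2/(j+2)$ for $j\ge1$. In particular,

$$h_n\le64DR^2/L=mR^2/64 .$$

Put $R_*=144\|\nabla_{2k}Q(\bar x)\|/m$. By Lemma 1(b), every pass with $R\ge R_*$ preserves the inequality $\|c-\bar x\|\le R$. If all passes are of this kind, the final error is at most $\epsilon$. Otherwise consider the first pass with $R<R_*$. Its center is within $R$ of $\bar x$, so Lemma 1(a) bounds the final error by $5R<5R_*$. □

### A.4. Proof of Theorem 3

Both parts use the same family of functions. Let $W$ be a symmetric nonnegative matrix with row sums at most one, so that $0\preceq I-W\preceq2I$. Write $E(F)=\mathbf 1_F^\top W\mathbf 1_F$, and put $\xi=1/(4000L^2)$. Suppose that $|S|=k$ and $E(S)\ge(1-\xi)k$, and set $\bar x=\mathbf 1_S$.

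Let $\chi$ vanish on $(-\infty,1/4]$ and have second derivative $\chi''(u)=(8-64|u-3/8|)_+$. Then $\chi$ is convex, $0\le\chi'\le1$, and $\chi(u)=u-3/8$ for $u\ge1/2$. Define

$$G(x)=\Big(1-\frac{\mathbf 1^\top x}k\Big)^2+\frac{32L}k\|(I-W)x\|^2+\frac{\|x+\bar x\|^2}{32k},$$

$$f(x)=\frac{\|x-\bar x\|^2}{32k}+\chi(G(x)).$$

Where $G>1/2$, the parallelogram law shows that $f$ equals

$$f_0(x)=\Big(1-\frac{\mathbf 1^\top x}k\Big)^2+\frac{32L}k\|(I-W)x\|^2+\frac{\|x\|^2+k}{16k}-\frac38 .$$

The function $f_0$ can be evaluated from $W$ without knowing $S$. Call a set $F$ *heavy* if $E(F)\ge k/1600$.

**Lemma 3.** *Put $m=1/(16k)$ and $R=\lceil\sqrt k\rceil$.*

*(a) The instance is $C$-admissible for an absolute constant $C$, with a rational $\gamma$ depending only on $k$ and $L$.*

*(b) If $|F|\le s$, $\|x_{F^c}\|_1\le1/100$ and $F$ is not heavy, then $f=f_0$ near $x$.*

*(c) If $\|x-\bar x\|\le R/8$, then $\operatorname{supp}(x_k)$ meets $S$ and is heavy.*

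*Proof.* **Part (a):** The function $\chi\circ G$ is convex, so $f$ is $m$-strongly convex on $\mathbb R^p$. We have

$$\|(I-W)\bar x\|^2\le2\bar x^\top(I-W)\bar x\le2\xi k.$$

Thus $G(\bar x)\le64L\xi+1/8<1/4$. Near $\bar x$ we therefore have $f=\frac m2\|x-\bar x\|^2$, which gives the required gradient and Hessian.

Put $\Lambda=259L/k$. For $|F|\le s$,

$$\|\nabla_F^2G\|\le\frac{2s}{k^2}+\frac{256L}k+\frac1{16k}\le\Lambda.$$

Since $G$ is a nonnegative quadratic, $\|\nabla_FG(x)\|^2\le2\Lambda G(x)$ at every $x$. This is at most $\Lambda$ where $G(x)\le1/2$. Now

$$\nabla^2f=mI+\chi''(G)\nabla G\nabla G^\top+\chi'(G)\nabla^2G .$$

Hence $\|\nabla_F^2f\|\le m+9\Lambda$, so $\rho_s=O(L)$.

Along a unit-speed segment in $\mathbb R^F$, the matrix $\nabla_F^2f$ is locally Lipschitz. Its derivative vanishes where $G>1/2$. Elsewhere, almost everywhere, its norm is at most

$$64\|\nabla_FG\|^3+3\cdot8\,\Lambda\|\nabla_FG\|\le88\Lambda^{3/2}.$$

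Any rational $\gamma\in[88\Lambda^{3/2},176\Lambda^{3/2}]$ therefore gives RLH, with $\gamma R/m=O(L^{3/2})$.

**Part (b):** It suffices to show that $G(x)>1/2$. Suppose instead that $G(x)\le1/2$. Then

$$\mathbf 1^\top x\ge0.29k,\qquad\|(I-W)x\|^2\le\frac k{64L},\qquad\|x\|\le5\sqrt k .$$

The entries of $W\mathbf 1_F$ lie in $[0,1]$, so $\|(W\mathbf 1_F)_F\|^2\le E(F)$. It follows that

$$0.29k-0.01\le\mathbf 1_F^\top x=\mathbf 1_F^\top(I-W)x+(W\mathbf 1_F)^\top x\le\frac k8+5\sqrt{kE(F)}+0.01 .$$

Thus $5\sqrt{kE(F)}\ge k/8$. This says that $F$ is heavy, a contradiction.

**Part (c):** We have $\|x_k-\bar x\|\le2\|x-\bar x\|\le\sqrt k/2$. So $F=\operatorname{supp}(x_k)$ misses at most $k/4$ elements of $S$. Hence $E(F)\ge E(S)-2|S\setminus F|\ge k/4$. □

*Proof of Theorem 3.* **Part (a):** Choose $S$ uniformly among the sets of size $k$, and put $W=\mathbf 1_S\mathbf 1_S^\top/k$, so that $E(S)=k$.

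Suppose that the supports of a query $(x,v)$ miss $S$. Then $E(\operatorname{supp}x)=0$, so $f=f_0$ near $x$ by Lemma 3(b). Moreover $Wx=Wv=0$. The answer therefore equals the one given by $f_0$ with $W$ replaced by zero, which does not depend on $S$.

Fix the random bits of a method that makes at most $N$ queries, and run it on these $S$-independent answers. This produces at most $N$ query supports and the support of the $k$ largest output entries. Each of these sets has at most $2s$ elements, so it meets $S$ with probability at most $2sk/p$. If none meets $S$, the true run is identical, and it fails by Lemma 3(c). Success therefore requires $(N+1)\,2sk/p\ge1/2$.

**Part (b):** Suppose that a successful polynomial-time method exists. Take an SSEH instance with parameter $\xi$, and let $W$ be its normalized adjacency matrix. The case $k=1$ can be decided directly, so assume $k\ge2$.

A random $k$-subset of a set $F$ with $|F|\ge k$ contains any one or two given elements with probability at least $k^2/(2|F|^2)$. In the No case, it follows that

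$$E(F)\le2\xi|F|^2/k\qquad\text{whenever }|F|\ge k. \tag{11}$$

Taking $F$ to be the whole vertex set gives $p\ge k/(2\xi)\ge Lk$. So we may answer Yes if $Lk>p$, and otherwise set $s=Lk$. In the No case, (11) and the monotonicity of $E$ give $E(F)\le k/2000$ for all $|F|\le s$. No such set is heavy.

Now simulate the method up to its time bound, answering its queries with $f_0$. This takes polynomial time, because $f_0$ is an explicit rational quadratic. Answer Yes exactly when the support of some query, or of the $k$ largest output entries, is heavy.

In the No case we never answer Yes. In the Yes case, fix a witness $S$ and the corresponding $f$, which is admissible by Lemma 3(a). By Lemma 3(b), the simulation agrees with the true run on $f$, with the same random bits, until a heavy support is queried. If that never happens and the true run succeeds, Lemma 3(c) shows that the output gives a heavy set. We thus answer Yes with probability at least $1/2$. Under SSEH this implies $\mathrm{NP}=\mathrm{RP}$.

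It remains to allow arbitrary query points. Fix a nondecreasing $C^2$ piecewise polynomial $\sigma$ with rational coefficients, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put

$$\omega(x)=1-\sigma\Big(\sum_{i=1}^p\sigma\big((100p\,[x]_i)^2\big)-s\Big),$$

and replace $f$ and $f_0$ by $\omega f$ and $\omega f_0$. Near every $s$-sparse point $\omega=1$, so all the admissibility conditions except global convexity are preserved.

If more than $s$ entries of a query $x$ have magnitude at least $1/(100p)$, both new functions vanish near $x$. Otherwise $F=\operatorname{supp}(x_s)$ satisfies $\|x_{F^c}\|_1\le1/100$, and the two functions agree near $x$ unless $F$ is heavy. The same simulation, testing $\operatorname{supp}(x_s)$ at each query, completes the proof. □
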